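# How Much Cross Penalty Can a Leader Waive? Uniqueness and the Price of Fairness in Inverse Linear-Quadratic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Zhang and Zhu showed that a leader who can make a feedback profile Nash can do so without charging any player for the actions of the others. This paper determines how much of that conclusion survives when the profile must be the *only* stabilizing linear feedback Nash equilibrium. Each of $N$ players pays its own control cost and a fraction $\theta\in[0,1]$ of the others' control costs, and the leader chooses the state weights. We prove that the social optimum can be made the unique equilibrium, for every stabilizable system and every positive definite social state weight, if and only if $\theta\ge(2N-3)/(3N-3)$. For two players without cross penalties, uniqueness costs exactly a factor $9/8$, in the worst case over systems and initial states. For designs that treat interchangeable players alike, we give a closed-form lower bound on this factor for all $N$ and $\theta$. The bound exceeds $N/2$ at $\theta=0$, and it is exact if $N=2$ or $\theta\ge2/9$.

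## I. Introduction

In a linear-quadratic differential game, several self-interested players steer one linear system. The stationary linear feedback Nash equilibria correspond to the stabilizing solutions of coupled Riccati equations [2], [3]. Unlike a single Riccati equation, these can have several stabilizing solutions. The number and efficiency of equilibria are best understood when the state is scalar [2], [4], [5].

The inverse problem, which goes back to Kalman [6] for one player, asks for costs under which a given profile is Nash. Ratliff et al. [7] posed it as a convex feasibility problem for a leader who sets prices, and proposed minimizing the dependence of each player's cost on the others' controls. Calderone et al. [8] added convex conditions for robustness and local stability of the induced equilibrium. Later work describes the set of all Nash-inducing costs [9]–[11] and designs adaptive incentives on finite horizons [12]. Huang, Zhang and Zhu [1] treated the problem in the frequency domain. Their Proposition 3 shows that all cross penalties, which players may regard as unfair, can be moved into the state weights while the profile stays Nash.

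A leader who wants a profile to be played must also exclude the other equilibria, as in full implementation [13]. Full cross penalties achieve this for the social optimum, because they turn the game into a team problem. In this paper, we ask what fraction of them can be waived, and what waiving more costs. Borrowing a term from resource allocation [14], we call that cost the price of fairness.

We obtain three results.

1. The largest fraction that can be waived at no loss on every instance is exactly $N/(3N-3)$. This is two thirds for two players, one half for three, and one third in the limit.
2. For two players, the price of waiving everything is exactly $9/8$. The lower bound uses two states and covers all state weights and all own-control weights. Hence [1, Proposition 3] cannot be strengthened to preserve uniqueness, even approximately.
3. Let $d=(1-\theta)(N-1)/N>1/3$. For designs that treat interchangeable players alike, the price is at least $(1+d)^2/(8d(1-d))$. Equality holds if $N=2$ or $\theta\ge2/9$.

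The upper bounds rest on a global uniqueness theorem with no restriction on the dimension, the open-loop stability or the strength of the coupling. To our knowledge, neither such a guarantee for $\theta<1$ nor the lower bounds were known.

### A. Notation

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\succeq$ is the semidefinite order. The unit vectors of $\mathbb R^N$ are $\mathbf e_i$, and $\mathbf 1$ is their sum. We write $\Omega=\mathbf 1\mathbf 1'/N$ and $\Pi=I-\Omega$.

## II. Problem Formulation

Consider $N\ge2$ followers, with dynamics and social cost

$$\dot x=Ax+\sum_{i=1}^NB_iu_i,\qquad J_0=\int_0^\infty\Big(x'Q_0x+\sum_{j}|u_j|^2\Big)dt.$$

The dimensions of $x$ and $u_i$ are arbitrary. Other positive definite weights on the individual inputs can be absorbed into the $B_i$. Let $B=[B_1,\dots,B_N]$. An *instance* is a tuple $(A,B_1,\dots,B_N,Q_0)$ satisfying the following assumption.

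**Assumption 1.** The pair $(A,B)$ is stabilizable and $Q_0\succ0$.

The strategies are $u_i=-K_ix$. A *profile* $K$ stacks the $K_i$, and it is stabilizing if $A-BK$ is Hurwitz. The social optimum is $K^o=B'P_0$, where $P_0\succ0$ is the stabilizing solution of

$$A'P_0+P_0A+Q_0-P_0BB'P_0=0.$$

The *loss* of a stabilizing profile is

$$\ell(K)=\max_{x_0\ne0}\frac{J_0(K,x_0)}{x_0'P_0x_0}\ \ge1.$$

Fix $\theta\in[0,1]$. The leader announces a *design* $(Q_1,\dots,Q_N)$ with $Q_i\succeq0$, and follower $i$ minimizes

$$J_i=\int_0^\infty\Big(x'Q_ix+|u_i|^2+\theta\sum_{j\ne i}|u_j|^2\Big)dt.$$

The case $\theta=0$ is the setting of [1, Section III-A].

**Definition 1.** A stabilizing profile is an *equilibrium* if no follower can lower its cost, at any initial state, by a unilateral change of gain that keeps the profile stabilizing. A design *implants* $K$ if $K$ is its only equilibrium.

**Definition 2.** A *symmetry* of an instance consists of an invertible matrix $T$ and a permutation $\pi$ such that $TA=AT$, $T'Q_0T=Q_0$ and $TB_i=B_{\pi(i)}$ for all $i$. A design is *anonymous* if $T'Q_{\pi(i)}T=Q_i$ for every symmetry and every $i$.

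**Definition 3.** The *price of fairness* is

$$\rho_N(\theta)=\sup_{\text{instances}}\ \inf\{\ell(K):\text{some design implants }K\},$$

where $\inf\emptyset=\infty$. Allowing only anonymous designs defines $\rho_N^{\rm an}(\theta)\ge\rho_N(\theta)$.

We use the standard characterization of equilibria.

**Theorem 1** ([3, Theorem 4]; see also [1, Theorem 1]). *Let $F=A-BK$ be Hurwitz, and let $P_i$ solve*

$$F'P_i+P_iF+Q_i+K_i'K_i+\theta\sum_{j\ne i}K_j'K_j=0.\tag{1}$$

*Then $K$ is an equilibrium if and only if $K_i=B_i'P_i$ for every $i$.*

## III. Main Results

Define

$$\lambda=\frac N{N-1},\qquad d=\frac{1-\theta}{\lambda},\qquad \sigma=\frac{1-d}{1+d},\qquad g^*=\max\Big\{1,\frac1{2\sigma}\Big\},$$

and

$$\rho^*=\frac{(g^*)^2}{2g^*-1}=\begin{cases}1,&d\le1/3,\\[2pt] \dfrac{(1+d)^2}{8d(1-d)},&d\ge1/3.\end{cases}$$

The inequality $d\le1/3$ is equivalent to $\theta\ge\theta_N:=(2N-3)/(3N-3)$. Our upper bound needs the condition

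$$\lambda^2\le4\sigma(1+\lambda).\tag{2}$$

By Lemma 1 in the Appendix, (2) holds if $N=2$ or $\theta\ge2/9$. In particular, it holds whenever $\theta\ge\theta_N$.

### A. A design with a unique equilibrium

For $g\ge1$, put

$$P=gP_0,\qquad L=B'P=gK^o,\qquad Q=gQ_0+(1-1/g)L'L.$$

Then

$$A'P+PA+Q-L'L=0.\tag{3}$$

This is the classical fact that an amplified optimal gain is again optimal [6], [15]. Applying the substitution of [1, Proposition 3] to the waived part of the cross penalties gives the design

$$Q_i=Q+(1-\theta)\sum_{j\ne i}L_j'L_j.\tag{4}$$

**Proposition 1.** *For every $g\ge1$, the design (4) is anonymous, $L$ is one of its equilibria, and $\ell(L)\le g^2/(2g-1)$.*

*Proof.* A symmetry satisfies $T'P_0T=P_0$, by uniqueness of the stabilizing solution. Hence $L_{\pi(i)}T=L_i$, which gives anonymity.

For $F=A-BL$, equation (3) reads $F'P+PF+Q+L'L=0$. Thus $F$ is Hurwitz and $P_i=P$ solves (1), so $L$ is an equilibrium. Along its trajectories,

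$$-\frac{d}{dt}\,x'P_0x=x'Q_0x+(2g-1)|K^ox|^2.$$

The social running cost is $x'Q_0x+g^2|K^ox|^2$, which is at most $g^2/(2g-1)$ times the right side. Integration gives the bound. ∎

**Theorem 2.** *Suppose that (2) holds and $g\ge g^*$. Then, on every instance, the design (4) implants $gK^o$. Consequently $\rho_N(\theta)\le\rho_N^{\rm an}(\theta)\le\rho^*$.*

*Proof.* Let $K$ be any equilibrium, with $F$ and $P_i$ as in Theorem 1. If $\theta=1$, the $P_i$ coincide and form a stabilizing solution of (3), so $K=L$. Assume from now on that $d>0$. Define

$$\bar P=\frac1N\sum_iP_i,\qquad E=K-L,\qquad c=\frac{1+d}2,\qquad V=K-B'\bar P-cE.$$

We show first that $\operatorname{tr}(E'V)>0$ unless $E=0$, and then that $\operatorname{tr}(E'V)\le0$.

*Step 1: coordinates.* Write $\mathcal L(X)=-F'X-XF$. Since $F$ is Hurwitz, $\mathcal L(X)\succ0$ implies $X\succ0$. From (1), (3) and (4),

$$\begin{aligned}
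\mathcal L(P)&=Q+K'K-E'E,\\
\mathcal L(P_i)&=Q+K'K-(1-\theta)\sum_{j\ne i}(K_j'K_j-L_j'L_j),\\
\mathcal L(\bar P)&=Q+(1-d)K'K+dL'L.
\end{aligned}\tag{5}$$

Therefore

$$\mathcal L\big(\bar P-(1-d)P\big)=dQ+(1-d)E'E+dL'L\succ0,$$

and so $\bar P\succ(1-d)P$. Set $a=1-2d$. Then $\bar P-aP\succ0$, and we may choose the state coordinates so that

$$\bar P-aP=I.\tag{6}$$

*Step 2: the lower bound on the trace.* By (6), $P$ and $\bar P$ share an orthonormal eigenbasis. For a vector $\xi$ in this basis, $P\xi=p\bar P\xi$ with $0<p<1/(1-d)$. Put $b=B'\bar P\xi$ and $e=E\xi$. Then

$$L\xi=pb,\qquad V\xi=\frac{1-d}2\,e-(1-p)b.$$

We have $\xi'\mathcal L(P)\xi=p\,\xi'\mathcal L(\bar P)\xi$. Substituting (5) and multiplying by $(1-p)/p$ gives

$$\frac{(1-p)^2}{p}\big(\xi'Q\xi+p^2|b|^2\big)+2\big(1-(1-d)p\big)(1-p)\,b'e=(1-d)(1-p)|e|^2.$$

Dropping the first term, we obtain

$$2(1-p)\,b'e\le(1-d)\,\frac{1-p}{1-(1-d)p}\,|e|^2.$$

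The fraction is less than $1$, so $e'V\xi>0$ unless $e=0$. Summing over the basis yields

$$\operatorname{tr}(E'V)>0\quad\text{unless }E=0.\tag{7}$$

*Step 3: separating the players.* Let $U_i=P_i-aP$, so that $\sum_iU_i=NI$. Define

$$\begin{aligned}
\hat Q&=Q-(1-2\sigma)L'L=gQ_0+(2\sigma-1/g)L'L,\\
M_j&=(K_j-aL_j)'(K_j-aL_j)+4d^2\sigma L_j'L_j,\\
C_j&=M_j-(1-\theta)(K_j'K_j-L_j'L_j).
\end{aligned}$$

Here $\hat Q\succ0$ because $g\ge g^*$. Using $a^2+4d^2\sigma=1-4d\sigma$, we can rewrite (5) as

$$\mathcal L(U_i)=2d\,\hat Q+M_i+\sum_{j\ne i}C_j.\tag{8}$$

As a quadratic form in $(K_j,L_j)$, the matrix $C_j$ has coefficient matrix

$$\begin{pmatrix}\theta&-a\\-a&a^2+4d^2\sigma+1-\theta\end{pmatrix}.$$

Its diagonal is nonnegative, and its determinant is $d^2\big(4\sigma(1+\lambda)-\lambda^2\big)$. Thus (2) gives $C_j\succeq0$, and (8) gives $U_i\succ0$.

Let $H_i=I-U_i^{-1}$. Every invertible $X$ satisfies $\operatorname{tr}(X^{-1}\mathcal L(X))=-2\operatorname{tr}F$. Hence

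$$\sum_i\operatorname{tr}\big(H_i\mathcal L(U_i)\big)=N\operatorname{tr}\mathcal L(I)+2N\operatorname{tr}F=0.\tag{9}$$

Matrix inversion is convex on positive definite matrices [16]. With $\Delta_j=U_j-I$, this gives

$$\sum_iH_i\preceq0,\qquad \sum_{i\ne j}H_i\preceq-\Delta_j\Big(I-\frac{\Delta_j}{N-1}\Big)^{-1}.$$

For each $j$, let $\xi$ run over an orthonormal eigenbasis of $\Delta_j$. Denote the eigenvalue by $t$, and put

$$r=1+t,\qquad s=1-\frac t{N-1}=r-\lambda t.$$

Both numbers are positive, because $0\prec U_j\prec NI$. Substituting (8) into (9) and using $\hat Q,C_j\succeq0$, we get

$$0\le\sum_j\sum_\xi\Psi_j(\xi),\qquad \Psi_j(\xi):=\frac tr\,\xi'M_j\xi-\frac ts\,\xi'C_j\xi.\tag{10}$$

*Step 4: the upper bound on the trace.* Fix $j$ and $\xi$, and now put

$$e=E_j\xi,\qquad v=V_j\xi,\qquad w=(K_j-aL_j)\xi.$$

The equilibrium condition $K_j=B_j'P_j$ gives $w=rB_j'\xi$ and $v+ce=tB_j'\xi$. Thus $tw=r(v+ce)$. Also $2dL_j\xi=w-e$, so

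$$\xi'M_j\xi=|w|^2+\sigma|w-e|^2,\qquad \xi'(M_j-C_j)\xi=\lambda\,e'\big(w-(1-d)e\big).$$

Using $c(1+\sigma)=1$ and $2\sigma c=1-d$, we find

$$\begin{aligned}
\frac s\lambda\Psi_j(\xi)&=t\,e'\big(w-(1-d)e\big)-\frac{t^2}r\big(|w|^2+\sigma|w-e|^2\big)\\
&=-s\,e'v-\Big[(1+\sigma)r|v|^2+(\lambda-2\sigma)t\,e'v+\frac{\sigma t^2}{r}|e|^2\Big].
\end{aligned}$$

The bracket is nonnegative if $(\lambda-2\sigma)^2\le4\sigma(1+\sigma)$, which is again (2). Hence $\Psi_j(\xi)\le-\lambda\,e'v$. Now (10) gives $\operatorname{tr}(E'V)\le0$, and (7) forces $K=L$.

The bound on the price follows from Proposition 1 with $g=g^*$. ∎

### B. Cases when $\theta<\theta_N$

The lower bounds come from the instance

$$\dot x_i=x_i-\frac1N\sum_jx_j+u_i\quad(i=1,\dots,N),\qquad Q_0=\varepsilon I.\tag{11}$$

Here $A=\Pi$, $B_i=\mathbf e_i$, and

$$P_0=\big(1+\sqrt{1+\varepsilon}\big)\Pi+\sqrt\varepsilon\,\Omega.$$

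Disagreement among the $x_i$ is unstable, while their mean is an integrator of little social importance.

Every permutation matrix gives a symmetry of (11). Call a profile *symmetric* if it commutes with all permutation matrices. The stabilizing symmetric profiles are $K=k\Pi+h\Omega$ with $k>1$ and $h>0$.

Fix an anonymous design and such a profile. Put $y=\Pi\mathbf e_i$ and $z=\Omega\mathbf e_i$, and let

$$(q_1,q_2,q_3)=N\,(y'Q_iy,\ y'Q_iz,\ z'Q_iz).$$

These numbers do not depend on $i$. By symmetry, $P_i\mathbf e_i$ lies in the span of $y$ and $z$, which are eigenvectors of $F$. Testing $P_i\mathbf e_i=ky+hz$ against them and using (1), we see that $K$ is an equilibrium if and only if

$$\begin{aligned}
\frac{q_1+(N-1-d)k^2}{2(k-1)}+\frac{q_2+dkh}{k-1+h}&=(N-1)k,\\
\frac{q_3+(1-d)h^2}{2h}+\frac{q_2+dkh}{k-1+h}&=h.
\end{aligned}\tag{12}$$

**Proposition 2.** *Let $\theta<\theta_N$ and $1\le\rho<\rho^*$, and let $M>\rho$. The following holds on (11) for all sufficiently small $\varepsilon>0$. If an anonymous design has a symmetric equilibrium of loss at most $\rho$, then it has a symmetric equilibrium of loss greater than $M$, at which the Jacobian of (12) in $(k,h)$ is nonsingular.*

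*Proof.* Suppose that there are counterexamples along a sequence $\varepsilon\to0$. Their low-loss equilibria satisfy

$$\frac{k^2+\varepsilon}{2(k-1)}\le\rho\big(1+\sqrt{1+\varepsilon}\big),\qquad \frac{h^2+\varepsilon}{2h}\le\rho\sqrt\varepsilon.$$

Along a subsequence, $h\to0$ and $k\to k_0>1$, with $k_0^2\le4\rho(k_0-1)$. The function $k^2/(4(k-1))$ increases on $[2,\infty)$ and equals $\rho^*$ at $1/\sigma>2$. Hence $k_0<1/\sigma$.

Since $Q_i\succeq0$, we have $2|q_2|\le\sqrt h\,(q_1+q_3/h)$. Adding the equations in (12) therefore shows that $q_1$ and $q_3/h$ are bounded. Along a further subsequence, $(q_1,q_2,q_3)\to(q,0,0)$ with $q\ge0$. Define

$$f(k)=\frac{q+(N-1-d)k^2}{2k(k-1)}.$$

This function has negative derivative on $(1,\infty)$. The limit of the first equation in (12) gives $f(k_0)=N-1$.

Now solve (12) with the parameters $(q,0,0)$ and with $h>0$. After division by $h$, the second equation has nonzero derivative in $h$, and its solution is $h=1-\sigma k$. The first equation then becomes

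$$f(k)+\frac{1+d}2\Big(\frac1k-\sigma\Big)=N-1.$$

The left side has negative derivative. It exceeds $N-1$ at $k_0$ and is below $N-1$ at $1/\sigma$. Hence there is a solution $(\hat k,\hat h)$ with $\hat k>1$, $\hat h>0$ and nonsingular Jacobian.

By the implicit function theorem, the designs in our sequence eventually have nonsingular symmetric equilibria converging to $(\hat k,\hat h)$. Their losses are at least $h/(2\sqrt\varepsilon)$, which tends to infinity. This is a contradiction. ∎

**Theorem 3.** *Let $N\ge2$ and $\theta\in[0,1]$.*

*(a) The social optimum can be implanted on every instance, by some design that need not be anonymous, if and only if $\theta\ge(2N-3)/(3N-3)$.*

*(b) We have $\rho_N^{\rm an}(\theta)\ge\rho^*$, with equality whenever (2) holds. In particular,*

$$\rho_N^{\rm an}(0)\ge\frac{(2N-1)^2}{8(N-1)}>\frac N2.$$

*Proof.* We begin with (b). Symmetries permute the equilibria of an anonymous design, so a profile that it implants on (11) is symmetric. Proposition 2 then gives the lower bound for $\theta<\theta_N$, and otherwise the bound is trivial. Theorem 2 gives equality under (2).

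Sufficiency in (a) is Theorem 2 with $g=1$. For necessity, let $\theta<\theta_N$, and replace the input matrices in (11) by

$$B_i(\eta)=\eta I+(1-\eta)\mathbf e_i\mathbf e_i'.$$

For $\eta>0$ these are invertible. If $K^o$ is an equilibrium, then $B_i'P_i=B_i'P_0$ forces $P_i=P_0$. By (1), the design must then be (4) with $g=1$. It remains to find a second equilibrium of this one design, which is anonymous and depends smoothly on $\eta\ge0$.

Let $\mathcal V$ be the space of tuples of symmetric matrices $(P_i)$ with $T'P_{\pi(i)}T=P_i$ for all permutations $\pi$, where $T\mathbf e_i=\mathbf e_{\pi(i)}$. Let $\Phi_\eta$ send such a tuple to the solutions of (1) for the gains $K_i=B_i(\eta)'P_i$, whenever these are stabilizing. This map takes values in $\mathcal V$, and its fixed points give equilibria.

At $\eta=0$, the added inputs vanish and we recover (11). Thus $\Phi_0=\beta\circ\alpha$, where the linear map $\alpha:\mathcal V\to\mathbb R^2$ reads off $(k,h)$ and $\beta$ solves (1). Up to constant factors, (12) is the fixed-point equation of $\alpha\circ\beta$.

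Fix a small $\varepsilon$. Proposition 2 with $\rho=1$ gives a fixed point of $\Phi_0$ different from $(P_0,\dots,P_0)$. At this point,

$$\det(I-D\beta\,\alpha)=\det(I-\alpha\,D\beta)\ne0.$$

By the implicit function theorem, the fixed point persists for small $\eta>0$. Since the $B_i(\eta)$ are invertible, it gives an equilibrium different from $K^o$. ∎

### C. Two players without cross penalties

For $N=2$ and $\theta=0$, the lower bound on the price holds without anonymity.

**Theorem 4.** *Let $N=2$ and $\theta=0$, and fix $1\le\rho<9/8$ and $M>\rho$. For all sufficiently small $\varepsilon>0$, every design for (11) that has an equilibrium of loss at most $\rho$ also has one of loss greater than $M$. Consequently,*

$$\rho_2(0)=9/8.$$

*Proof.* The last statement follows from the first and Theorem 2. For the first, use the coordinates $y=x_1-x_2$ and $z=x_1+x_2$:

$$\dot y=y+u_1-u_2,\qquad \dot z=u_1+u_2.$$

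Write $u_1=-k_1y-h_1z$ and $u_2=k_2y-h_2z$, and put $a_i=2k_i-1$.

The condition $B_1'P_1=K_1$ says that, for some real $p_1$,

$$P_1=\begin{pmatrix}k_1-p_1&p_1\\p_1&h_1-p_1\end{pmatrix}.$$

Equation (1) for player 1 then reads

$$\begin{aligned}
1+4(Q_1)_{yy}&=a_1^2+2a_2(1+a_1)-8a_2p_1,\\
2(Q_1)_{yz}&=(a_1-a_2)h_1-(1+a_1)h_2+2(a_2+2h_2)p_1,\\
(Q_1)_{zz}&=h_1^2+2h_1h_2-4h_2p_1.
\end{aligned}\tag{13}$$

The equations for player 2 follow by exchanging the indices and replacing $y$ by $-y$. Suppose that there are counterexamples along a sequence $\varepsilon\to0$. We pass to subsequences as needed.

*Step 1: the limit of the low-loss equilibria.* Their social cost matrices $W$ satisfy $P_0\preceq W\preceq\rho P_0$ and

$$A'W+WA+Q_0-WBB'W+(K-B'W)'(K-B'W)=0.$$

Hence $W$ and $K$ are bounded. In the limit, $W$ is the form $wy^2$ with $1\le w\le\rho$, and $F'W+WF+K'K=0$. The diagonal entries of this equation give $h_1=h_2=0$ and $k_1^2+k_2^2=2w(k_1+k_2-1)$. Both sides of the last equality must be positive, so

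$$k_1^2+k_2^2<\tfrac94(k_1+k_2-1).\tag{14}$$

Equivalently, $\sum_i(k_i-9/8)^2<9/32$. In particular, $1/2<k_i<5/3$.

*Step 2: the limit of the designs.* If $|p_1|\to\infty$, then (13) gives

$$\frac{Q_1}{|p_1|}\to\pm a_2\begin{pmatrix}-2&1\\1&0\end{pmatrix}.$$

This matrix is indefinite, contrary to $Q_1\succeq0$. Thus $p_1$ is bounded. In the limit $(Q_1)_{zz}=0$, which forces $(Q_1)_{yz}=0$ and $p_1=0$. The same argument applies to player 2. So the state costs converge to $q_iy^2$, where

$$q_1=k_1(k_1+2k_2-2)\ge0,\qquad q_2=k_2(k_2+2k_1-2)\ge0.\tag{15}$$

Put $r_i=\sqrt{1+4q_i}\ge1$.

*Step 3: another equilibrium of the limit design.* Keep $r_1,r_2$ fixed, and treat $a_i,h_i,p_i$ as new unknowns. We work on the open set where $h_1$, $h_2$ and $\det F=a_1h_2+a_2h_1$ are positive. With $\tau=h_1/h_2$, the last two equations of (13) give

$$8p_1=2h_1(2+\tau)=2(1+a_1)-\tau(2a_1+\tau a_2).\tag{16}$$

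The first equation becomes $(a_1+\tau a_2)^2=r_1^2$, that is, $\det F=r_1h_2$. Likewise $\det F=r_2h_1$. The solutions of these two equations are parametrized by

$$h_i=\frac{r_i\omega}2,\qquad a_i=r_i(\zeta_i+\omega),\qquad \omega=\frac{1-\zeta_1-\zeta_2}2.$$

The second equality in (16), and its counterpart for player 2, reduce to

$$\begin{aligned}
2r_2\zeta_1+r_1\zeta_2&=2(r_1-r_2/r_1),\\
r_2\zeta_1+2r_1\zeta_2&=2(r_2-r_1/r_2).
\end{aligned}\tag{17}$$

This linear system has determinant $3r_1r_2\ne0$. Its solution satisfies

$$24r_1r_2\,\omega=(r_1+r_2)(8-r_1-r_2)-(r_1-r_2)^2\Big(15+\frac8{r_1}+\frac8{r_2}\Big).\tag{18}$$

By Lemma 2 in the Appendix, $\omega>0$. Thus $h_1$, $h_2$ and $\det F$ are indeed positive. Adding the equations in (17) shows that

$$-2\operatorname{tr}F=r_1+r_2-(r_2\zeta_1+r_1\zeta_2)>\tfrac13(r_1+r_2).$$

Hence $F$ is Hurwitz, and we have found an equilibrium.

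Each elimination above is smoothly invertible on our open set, and (17) is nonsingular. So the six equations have a nonsingular Jacobian at this equilibrium. By the implicit function theorem, the designs in our sequence eventually have equilibria converging to it. From the initial state $(y,z)=(0,1)$, their social costs stay bounded away from zero, while the optimal cost is $\sqrt\varepsilon/2$. Their losses tend to infinity, a contradiction. ∎

**Remark 1.** The inputs in (11) are scalar, and dividing $J_i$ by a positive constant does not change the equilibria. Theorem 4 therefore also holds if the leader may choose arbitrary own-control weights $R_{ii}>0$, as in [1, Section III-B].

**Remark 2.** As an example, apply [1, Proposition 3] to the team design on (11) with $N=2$. As $\varepsilon\to0$, the running costs become $y^2+u_i^2$, and the target becomes $u_1=-y$, $u_2=y$. The equilibrium constructed above is

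$$k_1=k_2=\frac{2+\sqrt5}4,\qquad h_1=h_2=\frac{4-\sqrt5}{12}.$$

Both players spend effort on $z$, which appears in neither cost. Neither gains by stopping, because the other's input would then excite $y$. For $\varepsilon>0$, Theorem 2 offers two remedies: keep one third of the cross penalties, or raise the target gain by one half.

## IV. Conclusions

Cross penalties are redundant for making a profile Nash, but not for making it the only linear feedback equilibrium. A leader can waive a fraction $N/(3N-3)$ of them, and no more, while still implanting the social optimum on every instance. With two players, the worst-case price of waiving all of them is $9/8$.

Two questions remain open. Below the threshold, we have proved the lower bound $\rho^*$ for non-anonymous designs only when $N=2$ and $\theta=0$. When (2) fails, which requires $N\ge3$ and $\theta<2/9$, we have no upper bound on the price.

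## Appendix

### A. Lemmas

**Lemma 1.** *Condition (2) holds if $N=2$ or $\theta\ge2/9$.*

*Proof.* If $N=2$, then $\lambda=2$ and $\sigma\ge1/3$, which gives (2). If $\theta\ge2/9$, then $\sigma\ge(9\lambda-7)/(9\lambda+7)$. Since $1<\lambda\le2$,

$$4(1+\lambda)(9\lambda-7)-\lambda^2(9\lambda+7)=(\lambda-1)(28+20\lambda-9\lambda^2)\ge0.\qquad∎$$

**Lemma 2.** *Under (14) and (15), the right side of (18) is positive.*

*Proof.* Put $\mu=k_1+k_2-1$, $\delta=k_1-k_2$ and $S=r_1+r_2\ge2$. Inequality (14) says that

$$\delta^2<(2-\mu)\big(\mu-\tfrac12\big),$$

so $1/2<\mu<2$. From (15),

$$S(r_1-r_2)=4\delta(\mu-1),\qquad r_1^2+r_2^2=6\mu^2+4\mu-2\delta^2.$$

Hence $S^2\le12\mu^2+8\mu\le(\frac72\mu+1)^2$, and therefore $8-S\ge\frac72(2-\mu)$. Also $15+8/r_1+8/r_2\le31$. So $S^2$ times the right side of (18) is at least

$$(2-\mu)\Big[\tfrac72S^3-496\big(\mu-\tfrac12\big)(\mu-1)^2\Big].$$

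It suffices to prove that $S^3>142(\mu-\frac12)(\mu-1)^2$.

If $\mu\le1$, the right side is at most $142/32<8\le S^3$.

If $\mu\ge1$, it is at most $142\cdot\frac3{16}\mu^3<27\mu^3$. In this case $|k_2-1|<2/3$ gives

$$r_1^2=1+4\mu^2-4(k_2-1)^2>4\mu^2-\tfrac79>\tfrac94\mu^2.$$

The same bound holds for $r_2^2$, so $S>3\mu$. ∎
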